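# Allocating technology subsidies in differentiated Cournot markets with linear demand: Optimal approximation ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner divides a budget among Cournot competitors to reduce their production costs. Firms may sell several goods, and inverse demand is linear with a symmetric positive semidefinite matrix. We determine how well the planner's problem can be approximated in polynomial time. For equilibrium welfare, with finite subsidy menus and convex costs that are quadratic plus piecewise linear, the threshold is 4/7 for substitute goods and 3/8 in general. For quadratic costs, the corresponding thresholds for consumption, weighted by the demand intercepts, are 2/3 and 1/2, and the threshold for a demand-weighted price index is 2. A randomized algorithm comes within any fixed ε of each threshold without exceeding the budget, and improving on any of them by a constant is NP-hard. The same thresholds hold for single-good firms with the continuous convex subsidy technology of Levi, Perakis and Romero.

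*Keywords:* Subsidies; Cournot competition; Knapsack; Hardness of approximation

## 1. Introduction

This paper asks how well a planner can allocate cost-reducing subsidies when the outcome is decided by competition among the recipients. Levi, Perakis and Romero [16] posed this question for one homogeneous good, with linear demand and linear marginal costs. In their model the price depends on a separable function of the subsidies, so the problem is a continuous knapsack problem. They obtain the ratios 1/2 and $1-e^{-1}$ with greedy rules, and an approximation scheme follows from [11]. Separability is lost when goods are differentiated [21,25], or when firms sell in several markets [1,4]. Welfare presents a further obstacle, because lowering a firm's cost can reduce it [15].

Interventions in such markets have been studied through optimality conditions and spectral methods [6,8,9,13], and Park [20] treats a market in which the planner's objective is supermodular. We know of no earlier tight approximation result for budgeted subsidies in differentiated Cournot markets. The closest algorithmic work is on sparse ridge regression, which resembles our consumption and price objectives when all subsidies have the same size. That literature analyzes greedy selection in terms of spectral parameters [5], and the randomized rounding of perspective relaxations [22,26]. A factor of 2 also arises for quadratic congestion costs [17], where it is optimal [19]. In all of these problems, the objective is the value of a single optimization problem. Equilibrium welfare is not of this kind, since the firms jointly maximize a different function.

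Our first contribution is to determine the following approximation thresholds, under Assumptions 1 and 2 below.

| Objective | Production costs | Substitutes | General linear demand |
|---|---|---|---|
| Maximize welfare $W$ | convex, quadratic plus piecewise linear | 4/7 | 3/8 |
| Maximize consumption $Q$ | quadratic | 2/3 | 1/2 |
| Minimize price index $P$ | quadratic | 2 | 2 |

*Table 1. Each ratio is attained up to any fixed ε in randomized polynomial time (Theorem 2), and is NP-hard to improve (Theorem 1).*

Our second contribution is the inequality behind the first row, Proposition 1. It bounds expected equilibrium welfare from below by a concave function whenever subsidies are drawn independently. Its proof combines the variational inequality used in efficiency analyses of Cournot games [12] with a bound on how far one firm can move the market.

The other tools are known. The variance calculation for the last two rows is Maurey's argument [23]. We enforce the budget by partial enumeration and independent rounding, as in [14], and the reduction uses Feige's partition systems [7]. Section 3 carries all the results over to the continuous subsidies of [16].

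## 2. Problem formulation

There are $n$ firms. Firm $i$ chooses a non-negative vector $q_i$, with one coordinate for each good or market that it serves. Given $q=(q_1,\dots,q_n)$, prices are $p(q)=\alpha-Mq$.

**Assumption 1.** The matrix $M$ is symmetric and positive semidefinite, and each firm's diagonal block $M_{ii}$ is positive definite.

We say that the goods are *substitutes* if all entries of $M$ are non-negative. This includes a single market, and any collection of separate markets served by overlapping sets of firms.

The planner gives firm $i$ a subsidy $x_i$ from a menu $\mathcal X_i$, after which the firm has production cost $C_i(q_i,x_i)$.

**Assumption 2.** Each $\mathcal X_i$ is a finite list of non-negative amounts that contains 0. For each $x_i\in\mathcal X_i$, the function $C_i(\cdot,x_i)$ is the sum of a positive semidefinite quadratic form and a non-negative polyhedral convex function that vanishes at 0. All data are rational and explicitly given.

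The polyhedral part may take the value $+\infty$, which models capacities. If this part is absent, we say that costs are *quadratic*.

For the analysis, write $M=V^\top V$, and let $V_i$ consist of the columns of $V$ that belong to firm $i$. Define

$$v_i=V_iq_i,\qquad y=\sum_i v_i,\qquad a_i(q_i,x_i)=\alpha_i^\top q_i-C_i(q_i,x_i),$$

$$A=\sum_i a_i(q_i,x_i),\qquad C=\sum_i C_i(q_i,x_i),\qquad Y=\|y\|^2,\qquad D=\sum_i\|v_i\|^2 .$$

The profit of firm $i$ is $\pi_i=a_i(q_i,x_i)-\langle y,v_i\rangle$. It differs from

$$\Psi(q,x)=A-\tfrac12Y-\tfrac12D$$

by a term that does not involve $q_i$, so $\Psi$ is a potential [18]. This potential is strongly concave in $q$, and its non-smooth part is separable across firms. Its maximizer is therefore the unique Cournot equilibrium, and can be computed by convex quadratic programming.

The first-order condition of firm $i$ at equilibrium is

$$\pi_i\ \ge\ a_i(t,x_i)-\langle y+v_i,V_it\rangle+\|v_i\|^2\qquad\text{for all } t\ge0. \tag{1}$$

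Taking $t=0$ gives

$$\pi_i\ge\|v_i\|^2,\qquad A\ge Y+D. \tag{2}$$

For substitutes we also have $Y\ge D$, because $\langle v_i,v_j\rangle\ge0$.

We consider three objectives, each evaluated at the equilibrium induced by $x$.

- *Welfare* is consumer surplus plus profits, $W(x)=\frac12Y+\sum_i\pi_i=A-\frac12Y$. The budget is treated as committed, and is not deducted.
- *Consumption* is $Q(x)=\alpha^\top q$. If all intercepts are equal, it is proportional to total output.
- The *price index* is $P(x)=b^\top p(q)$. For this objective we assume that $\alpha=Mb$ with $b\ge0$, so that $b$ is a basket demanded at zero prices. In a single market, $P$ is proportional to the market price.

The planner's problem is

$$\text{(SAP)}\qquad \max W(x),\quad \max Q(x),\quad\text{or}\quad \min P(x)\qquad\text{s.t.}\quad \sum_i x_i\le B,\quad x_i\in\mathcal X_i\ \ \forall i .$$

We denote its optimal value by OPT. Whenever the objective is $Q$ or $P$, costs are assumed to be quadratic.

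**Remark 1.** With quadratic costs, the derivative of $\Psi(sq,x)$ at $s=1$ vanishes at equilibrium. Hence $Q=2C+Y+D$, which gives

$$Q=2A-Y-D=2\max_{q}\Psi(q,x),\qquad P=b^\top\alpha-Q=\|Vb-y\|^2+2C+D, \tag{3}$$

and $\sum_i\pi_i=C+D$. Thus each of the three objectives is at least $\sum_i\pi_i\ge0$. Moreover, $Y\le2W$ and $Y\le Q$.

### 2.1. Hardness of approximation

We begin with the negative result.

**Theorem 1.** *For every $\varepsilon>0$, it is NP-hard to approximate (SAP) with a ratio that improves an entry of Table 1 by $\varepsilon$. This holds even with single-good firms, quadratic costs, equal intercepts, and menus contained in $\{0,1\}$.*

The reduction is from Label Cover. An instance is a simple biregular bipartite graph, with a map $\sigma_{jr}$ from left labels to right labels for every edge $jr$. A labeling of the vertices satisfies $jr$ if $\sigma_{jr}$ sends the label of $j$ to the label of $r$. We use the following consequence of the PCP and parallel repetition theorems [3,7,24].

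*For every $\eta>0$, it is NP-hard to distinguish instances where all edges can be satisfied from instances where at most an $\eta$ fraction can. The label sets and degrees have constant size, and the right degree can be taken larger than any given constant.*

**Lemma 1.** *Fix $\delta>0$. Suppose we are given an integer $k$ and the rational Gram matrix of vectors $\zeta_i$, with $\|\zeta_i\|^2=1-1/k$ and $\langle\zeta_i,\zeta_{i'}\rangle\ge-1/k$. It is NP-hard to distinguish the following cases, even if $k$ exceeds any given constant.*

*(Yes) Some $k$ of the vectors sum to zero.*

*(No) Every $q\ge0$ with at most $k$ non-zero entries satisfies $\|\sum_iq_i\zeta_i\|^2\ge(1-\delta)(\sum_iq_i)^2/k$.*

**Proof.** Let $k$ be the number of left vertices, and let $h\ge2$ be a constant. Draw a uniform right vertex $r$, a uniform sequence $j_1,\dots,j_h$ of distinct neighbors of $r$, and an independent uniform map $\omega$ from right labels to $\{1,\dots,h\}$. This probability space has polynomial size, and each $j_l$ is a uniform left vertex.

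For a left vertex $j$ and a label $\ell$, let $\phi_{j\ell}$ indicate the event that $j$ is adjacent to $r$ and $j_{\omega(\sigma_{jr}(\ell))}=j$. This event has probability $1/k$. Set $\zeta_{j\ell}=\phi_{j\ell}-1/k$, with inner product $\langle\zeta,\zeta'\rangle=k\,\mathbb E[\zeta\zeta']$. The conditions on the Gram matrix follow.

If a labeling satisfies all edges, then exactly one of its $k$ indicators equals 1 at every sample point. The corresponding vectors sum to zero.

Now suppose that no labeling satisfies more than an $\eta$ fraction of the edges. Take $q\ge0$ with at most $k$ non-zero entries, scaled to have sum $k$, and put $Z=\sum_{j,\ell} q_{j\ell}\phi_{j\ell}$. Then $\mathbb EZ=1$, and we must show that $\operatorname{Var}Z\ge1-\delta$. We may assume $\operatorname{Var}Z\le1$. Define

$$T_j=\sum_\ell q_{j\ell},\qquad L_j=\{\ell:q_{j\ell}>0\},\qquad q^r_j(\beta)=\sum_{\ell:\,\sigma_{jr}(\ell)=\beta}q_{j\ell}.$$

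For a uniform $j$, we have $\mathbb ET_j=1$ and $\mathbb E|L_j|\le1$. Given $r$ and the neighbors, $Z=\sum_\beta q^r_{j_{\omega(\beta)}}(\beta)$ is a sum of independent terms, with mean $\frac1h\sum_lT_{j_l}$. The conditional mean and the conditional variance give, respectively,

$$\mathbb ET_{j_1}^2\le h\,\mathbb EZ^2\le2h,\qquad \operatorname{Var}Z\ge\frac{1-1/h}{2}\,\mathbb E\|q^r_{j_1}-q^r_{j_2}\|_2^2. \tag{4}$$

We claim that the supports of $q^r_{j_1}$ and $q^r_{j_2}$ intersect with probability at most $3\eta^{1/3}$. Under any left labeling, the labels of $j_1$ and $j_2$ have the same image at $r$ with probability at most $\eta$. Otherwise, labeling each $r$ from a random neighbor would satisfy more than an $\eta$ fraction of the edges in expectation.

Apply this to a labeling drawn uniformly from the non-empty lists $L_j$. It shows that the probability that both lists have size at most $\eta^{-1/3}$ and have intersecting images is at most $\eta^{1/3}$. By Markov's inequality, one of the lists is longer with probability at most $2\eta^{1/3}$. This proves the claim.

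The overlap $\sum_\beta\min\{q^r_{j_1}(\beta),q^r_{j_2}(\beta)\}$ is at most $T_{j_1}$, and vanishes when the supports are disjoint. By (4) and the Cauchy–Schwarz inequality, its expectation is at most $\theta=(6h\eta^{1/3})^{1/2}$. For $\theta<1$, it follows that

$$4(1-\theta)^2\le\big(\mathbb E\|q^r_{j_1}-q^r_{j_2}\|_1\big)^2\le\mathbb E\big[|L_{j_1}|+|L_{j_2}|\big]\;\mathbb E\|q^r_{j_1}-q^r_{j_2}\|_2^2 .$$

The first factor on the right is at most 2, so (4) gives $\operatorname{Var}Z\ge(1-1/h)(1-\theta)^2$. It remains to choose $h$ large, and then $\eta$ small. □

**Proof of Theorem 1.** Fix an integer $\gamma\ge0$, and a unit vector $e$ orthogonal to all $\zeta_i$. For each $\zeta_i$, create a *main* firm with

$$V_i=\zeta_i+\sqrt{\gamma/k}\;e .$$

Its cost is $\Lambda q_i^2/2$ if $x_i=0$, and zero if $x_i=1$. The budget is $k$, and all intercepts equal 1. The matrix $M$ is rational, and the goods are substitutes if $\gamma\ge1$. We take $k$ large enough that $M_{ii}=1+(\gamma-1)/k$ lies in $[1-\delta,1+\delta]$. In two of the cases below we add *outside* firms, which have menu $\{0\}$, intercept 1 and $M_{ii}\ge1/k$.

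Call a firm *dormant* if its cost is $\Lambda q_i^2/2$. We first check that dormant firms can be ignored. At equilibrium $\Psi\ge0$, so all outputs are polynomially bounded, and dormant outputs are at most $\mathrm{poly}/\sqrt\Lambda$. Setting the dormant outputs to zero therefore loses at most $\mathrm{poly}/\sqrt\Lambda$ in potential. By strong concavity, the resulting profile is within $\mathrm{poly}/\Lambda^{1/4}$ of the equilibrium without dormant firms.

Since $W=\Psi+D/2$, $Q=2\Psi$ and $P=b^\top\alpha-2\Psi$, a polynomially large $\Lambda$ makes the error in every objective $o(1)$, uniformly over allocations. From now on we delete the dormant firms.

Let $k\nu$ be the total output of the main firms, and put $\zeta=\sum_iq_i\zeta_i$. In the Yes case, the planner funds $k$ firms whose vectors $\zeta_i$ sum to zero. In the No case, at most $k$ main firms remain, so

$$\|\zeta\|^2\ge(1-\delta)k\nu^2,\qquad \sum_{i\text{ main}}\|v_i\|^2\ge(1-\delta)k\nu^2. \tag{5}$$

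Our bounds in the No case remain valid if these firms have arbitrary quadratic costs.

*Consumption.* Here $Y=\gamma k\nu^2+\|\zeta\|^2$. By (3) and (5),

$$Q\ge\frac{k}{\gamma+1+\delta}\ \text{ in the Yes case},\qquad Q\le\frac{k}{\gamma+2-2\delta}\ \text{ in the No case}. \tag{6}$$

As $\delta\to0$, the ratio tends to $1/2$ for $\gamma=0$, and to $2/3$ for $\gamma=1$.

*Price.* Let $\gamma\ge1$, and add one dormant outside firm with column $\sqrt{\gamma/k}\,e$. Let $b$ consist of $k$ units of its good. Then $Mb=\alpha$ and $P=k/\gamma-Q$ after the following check: $Vb$ must equal $\sqrt{k/\gamma}\,e$, so the basket is rescaled to $k/\gamma$ units. With this $b$, every entry of $Mb$ equals 1 and $b^\top\alpha=k/\gamma$. By (6), the ratio between the No and Yes bounds on $P$ tends to $2(\gamma+1)/(\gamma+2)$ as $\delta\to0$. This approaches 2 as $\gamma$ grows.

*Welfare, general demand.* Let $\gamma=0$. In the Yes case, each funded firm produces $1/M_{ii}\ge1$ at equilibrium, and $y=0$. Hence $W\ge k$.

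In the No case, (2) and (5) give $k\nu\ge A\ge2(1-\delta)k\nu^2$. Therefore $\nu\le\frac1{2(1-\delta)}$, and

$$W\le k\Big(\nu-\frac{1-\delta}2\nu^2\Big)\le\frac{3k}{8(1-\delta)}.$$

*Welfare, substitutes.* Let $\gamma=1$. Add $N=\lceil1/\delta\rceil$ identical outside firms, with zero cost and column $\frac{7}{3\sqrt k}e$. By uniqueness of the equilibrium, they have equal outputs. Write their total output as $kz$, and put $\tau=\nu+\frac73z$, so that $y=\zeta+\sqrt k\,\tau e$. Their first-order condition is

$$1-\frac73\tau-\frac{49}{9}\frac zN\le0,\qquad\text{with equality if } z>0. \tag{7}$$

In the Yes case, the funded firms each produce $1/2$, and $z=0$. These outputs satisfy all first-order conditions, and give $W=3k/8$.

Consider the No case. If $z=0$, then (7) gives $\tau\ge\frac37$. If $z>0$, it gives $\frac73z\le\tau\le\frac37$, and then $\tau=\frac37-\frac{7z}{3N}\ge\frac37-\delta$. Summing $\pi_i\ge\|v_i\|^2$ over the main firms and using (5), we get

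$$k\nu\ge k\tau\nu+2(1-\delta)k\nu^2 .$$

Thus $\nu\le\frac27+O(\delta)$, and

$$\begin{aligned}
\frac Wk&\le\nu+z-\frac{\tau^2}2-\frac{1-\delta}2\nu^2\\
&=\Big(\frac47\nu-\frac{1-\delta}2\nu^2\Big)+\Big(\frac37\tau-\frac{\tau^2}2\Big)\\
&\le\frac6{49}+\frac9{98}+O(\delta)=\frac3{14}+O(\delta).
\end{aligned}$$

The first inequality follows from (5). The second uses the bound on $\nu$ in the first bracket, and maximizes the second bracket over $\tau$. The ratio to the Yes value tends to $\frac3{14}\big/\frac38=\frac47$. □

**Remark 2.** Market power is what makes the price index approximable. If firms were price takers, the term $D$ would be absent, and we would have $P=\min_{q\ge0}\{\|Vb-y\|^2+2C\}$. In the price instance above, the optimum would then be zero exactly in the Yes case. Every finite ratio would be NP-hard.

### 2.2. A simple bound for independent lotteries

A *plan* consists of finitely supported random pairs $(\xi_i,t_i)$, independent across firms. Here $\xi_i\in\mathcal X_i$ is a subsidy and $t_i\ge0$ is a target output. Targets are used only to evaluate the plan: firms observe the realized subsidies $\xi$ and play the resulting equilibrium. With $w_i=V_it_i$, define

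$$R_\kappa=\sum_i\mathbb E\,a_i(t_i,\xi_i)-\frac12\Big\|\sum_i\mathbb Ew_i\Big\|^2-\kappa\sum_i\mathbb E\|w_i\|^2 .$$

To relate $R_\kappa$ to welfare, we need to know that the reactions of competitors never amplify the effect of one firm on $y$.

**Lemma 2.** *Fix an allocation, and let $y^{-i}$ be the equilibrium value of $y$ when firm $i$ is removed. Then $\|y-y^{-i}\|\le\|v_i\|$.*

**Proof.** Let $v'_j$, for $j\neq i$, describe the equilibrium without firm $i$. Apply (1) to firm $j$ in each market, with $t$ equal to its output in the other market. Adding the two inequalities gives

$$\langle y-y^{-i},v_j-v_j'\rangle+\|v_j-v'_j\|^2\le0 .$$

Summing over $j\ne i$ yields $\langle y-y^{-i},\,y-y^{-i}-v_i\rangle\le0$. The claim follows from the Cauchy–Schwarz inequality. □

The next proposition is the central step of the paper.

**Proposition 1.** *Every plan satisfies $\mathbb EW(\xi)\ge R_{2/3}$. With quadratic costs, it also satisfies $\mathbb EQ(\xi)\ge2R_1$ and $\mathbb EP(\xi)\le b^\top\alpha-2R_1$.*

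**Proof.** Let $y$, $v_i$ and $\pi_i$ refer to the equilibrium under $\xi$. For a random vector $Z$, write $|Z|=(\mathbb E\|Z\|^2)^{1/2}$. Define

$$\bar y=\mathbb Ey,\qquad m=\sum_i\mathbb Ew_i,\qquad h_i=\mathbb E[y\mid\xi_i,t_i]-\bar y .$$

The vector $h_i$ is the orthogonal projection of $y$ onto the space of mean-zero functions of $(\xi_i,t_i)$. By independence, these spaces are mutually orthogonal. Hence

$$\mathbb E\|y\|^2\ge\|\bar y\|^2+\sum_i|h_i|^2,\qquad \mathbb E\langle y,w_i\rangle=\langle\bar y,\mathbb Ew_i\rangle+\mathbb E\langle h_i,w_i\rangle. \tag{8}$$

The vector $y^{-i}$ is independent of $(\xi_i,t_i)$, so its projection is zero. Thus $h_i$ is also the projection of $y-y^{-i}$, and Lemma 2 gives

$$|h_i|\le|v_i|. \tag{9}$$

It follows that

$$\begin{aligned}
\mathbb EW(\xi)&=\frac12\mathbb E\|y\|^2+\sum_i\mathbb E\pi_i\\
&\ge\sum_i\mathbb Ea_i(t_i,\xi_i)+\frac12\|\bar y\|^2-\langle\bar y,m\rangle+\sum_i\Big(\frac12|h_i|^2-|h_i||w_i|+|v_i|^2-|v_i||w_i|\Big)\\
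&\ge\sum_i\mathbb Ea_i(t_i,\xi_i)-\frac12\|m\|^2-\frac23\sum_i|w_i|^2 .
\end{aligned}$$

The first inequality uses (1) with $t=t_i$, then (8), and then the Cauchy–Schwarz inequality. The second uses $\|\bar y-m\|^2\ge0$, inequality (9), and the scalar identity

$$\frac12h^2-hw+v^2-vw+\frac23w^2=\frac12\Big(h-\frac23w\Big)^2+\Big(v-\frac23w\Big)^2+\frac w3(v-h).$$

For quadratic costs, (3) gives $Q(\xi)\ge2\Psi(t,\xi)$. Independence implies $\mathbb E\|\sum_iw_i\|^2\le\|m\|^2+\sum_i|w_i|^2$, so $\mathbb E\Psi(t,\xi)\ge R_1$. The bound on $P$ follows from $P=b^\top\alpha-Q$. □

A good plan is obtained by scaling down the outputs of an optimal allocation. For any equilibrium and any $s\in[0,1]$, put

$$\Gamma_\kappa(s)=sA-s^2\Big(\frac Y2+\kappa D\Big).$$

Since $a_i$ is concave in the output and vanishes at 0, the deterministic plan $(x_i,sq_i)$ has $R_\kappa\ge\Gamma_\kappa(s)$.

**Lemma 3.** *At every equilibrium, $\Gamma_{2/3}(\frac34)\ge\frac38W$, and for substitutes $\Gamma_{2/3}(\frac67)\ge\frac47W$. With quadratic costs, $2\Gamma_1(\frac12)\ge\frac12Q$ and $b^\top\alpha-2\Gamma_1(1)\le2P$, and for substitutes $2\Gamma_1(\frac23)\ge\frac23Q$.*

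**Proof.** Substituting $W=A-Y/2$ and (3), we obtain

$$\begin{aligned}
\Gamma_{2/3}(\tfrac34)-\tfrac38W&=\tfrac1{32}(12A-3Y-12D), &\qquad 2\Gamma_1(\tfrac12)-\tfrac12Q&=\tfrac14Y,\\
\Gamma_{2/3}(\tfrac67)-\tfrac47W&=\tfrac1{49}(14A-4Y-24D), & 2\Gamma_1(\tfrac23)-\tfrac23Q&=\tfrac29(Y-D).
\end{aligned}$$

The expressions in the first row are non-negative by (2). Those in the second row are non-negative by (2) and $Y\ge D$. Finally, (3) gives $b^\top\alpha-2\Gamma_1(1)=P+D\le2P$. □

The bound $R_\kappa$ can be optimized efficiently. Replacing $t_i$ by $\mathbb E[t_i\mid\xi_i]$ does not decrease it, so one target $t_{i\ell}$ for each level $\ell\in\mathcal X_i$ is enough. In the variables $z_{i\ell}=\Pr(\xi_i=\ell)$ and $r_{i\ell}=z_{i\ell}t_{i\ell}$,

$$R_\kappa=\sum_{i,\ell}\Big(z_{i\ell}\,a_i\big(r_{i\ell}/z_{i\ell},\ell\big)-\kappa\frac{\|V_ir_{i\ell}\|^2}{z_{i\ell}}\Big)-\frac12\Big\|\sum_{i,\ell}V_ir_{i\ell}\Big\|^2 ,$$

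where terms with $z_{i\ell}=0$ are omitted. This function is concave, because the perspective of a concave function is concave.

For fixed $z$, maximizing over $r$ is a convex quadratic program. Its value is concave in $z$, and lies between 0 and $\sum_i\alpha_i^\top M_{ii}^{-1}\alpha_i/(4\kappa)$. The ellipsoid method [10] therefore maximizes $R_\kappa$ in polynomial time under linear constraints on $z$, up to an exponentially small additive error. A non-zero OPT is a rational number of polynomial size, so we ignore this error below.

At this point, a single concave program gives the ratios in Table 1 in expectation, with a budget that is met in expectation.

**Remark 3.** Let $x$ be random with an arbitrary joint distribution, and let $\xi$ have independent coordinates with the same marginals. Apply Proposition 1 to independent copies of the pairs $(x_i,sq_i(x))$. Jensen's inequality gives $R_{2/3}\ge\mathbb E\,\Gamma_{2/3}(s)$. Hence $\mathbb EW(\xi)\ge\frac38\mathbb EW(x)$, and the constant is $\frac47$ for substitutes. Equilibrium welfare thus has a bounded correlation gap in the sense of [2], although it is not monotone.

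### 2.3. An algorithm with the optimal ratios

We now enforce the budget with certainty. The algorithm guesses the subsidies of the most profitable firms, and randomizes only over amounts that are small relative to the remaining budget. Let $\varepsilon\le1/7$, with $1/\varepsilon$ an integer. Set $\kappa=2/3$ for welfare, and $\kappa=1$ for the other two objectives.

**Algorithm 1.** Compute $x^{\rm lot}$

1. For every set $H$ of $\min\{n,\varepsilon^{-8}\}$ firms, and every choice of their subsidies that leaves a budget $B'\ge0$:
   - Call a plan *admissible* if the firms in $H$ receive the chosen subsidies, every other firm has $\xi_i\le\varepsilon^3B'$, and $\sum_{i\notin H}\mathbb E\xi_i\le(1-\varepsilon)B'$.
   - Find an admissible plan that maximizes $R_\kappa$.
   - Draw $2/\varepsilon$ allocations from this plan, and keep those that respect the budget.
2. Return the best among the allocations kept and the zero allocation.

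**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 returns a feasible allocation, and runs in polynomial time for fixed $\varepsilon$. With probability at least $3/4$, it attains the applicable ratio in Table 1 up to $O(\varepsilon)$, where the implied constant is absolute. For the objectives $Q$ and $P$, costs are required to be quadratic.*

**Proof.** Feasibility and the running time follow from the description. Let $x^*$ be optimal, and let $q$, $v_i$, $y$ and $\pi_i$ refer to its equilibrium. Consider the iteration in which $H$ consists of the firms with the largest profits, with subsidies $x^*_i$.

*Step 1: a good admissible plan exists.* Let $J=\{i\notin H:x_i^*>\varepsilon^3B'\}$ and $v_J=\sum_{i\in J}v_i$. Then $|J|\le\varepsilon^{-3}$. By (2) and Remark 1, every $i\notin H$ satisfies $\|v_i\|^2\le\pi_i\le\varepsilon^8\,\mathrm{OPT}$. Therefore

$$\sum_{i\in J}\pi_i\le\varepsilon^5\,\mathrm{OPT},\qquad\|v_J\|^2\le\varepsilon^2\,\mathrm{OPT}. \tag{10}$$

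Take the value of $s$ given by Lemma 3 for the case at hand, and define a plan as follows.

- A firm in $H$ has the pair $(x_i^*,sq_i)$.
- A firm in $J$ has the pair $(0,0)$.
- Every other firm has the pair $(x_i^*,\frac{s}{1-\varepsilon}q_i)$ with probability $1-\varepsilon$, and $(0,0)$ otherwise.

This plan is admissible, and $\sum_i\mathbb Ew_i=s(y-v_J)$. Moreover, $\mathbb E\|w_i\|^2\le(s^2+2\varepsilon)\|v_i\|^2$.

For the objectives $W$ and $Q$ we have $s\le1-\varepsilon$. Concavity then gives $\mathbb Ea_i(t_i,\xi_i)\ge s\,a_i(q_i,x_i^*)$ for $i\notin J$. For the objective $P$ we have $s=1$ and quadratic costs, and the same inequality holds up to an error of $2\varepsilon C_i(q_i,x^*_i)$. It follows that

$$\begin{aligned}
R_\kappa&\ge\Gamma_\kappa(s)-2\varepsilon\,\mathrm{OPT}-s\sum_{i\in J}\pi_i-s(1-s)\langle y,v_J\rangle-\frac{s^2}2\|v_J\|^2\\
&\ge\Gamma_\kappa(s)-3\varepsilon\,\mathrm{OPT}.
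\end{aligned} \tag{11}$$

The first inequality uses $a_i(q_i,x^*_i)=\pi_i+\langle y,v_i\rangle$ for $i\in J$. It also uses $D\le\mathrm{OPT}$, and $C+D\le\mathrm{OPT}$ for quadratic costs. The second inequality follows from (10). Indeed, the inner product term vanishes for the objective $P$, and $\|y\|^2\le2\,\mathrm{OPT}$ for the other two objectives.

*Step 2: infeasible draws contribute little.* Now let $\xi$ be drawn from the plan found by the algorithm, and let $R_\kappa^*$ be the value of this plan. If $B'=0$, every draw is feasible. Otherwise, define

$$c(\xi)=\frac{\sum_{i\notin H}\xi_i}{(1-\varepsilon)B'} .$$

The numerator has mean at most $(1-\varepsilon)B'$ and variance at most $\varepsilon^3B'^2$. By Chebyshev's inequality, the event $\mathcal I$ that the budget is exceeded has probability at most $\varepsilon$. Furthermore,

$$\mathbb E[c\,\mathbf 1_{\mathcal I}]\le\mathbb E[c]\Pr(\mathcal I)+\sqrt{\operatorname{Var}(c)\Pr(\mathcal I)}\le2\varepsilon. \tag{12}$$

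Let $(F,L)=(W,R^*_{2/3})$ for welfare, and $(F,L)=(Q,2R_1^*)$ for consumption. We claim that every infeasible realization $x$ satisfies $F(x)\le3c(x)L$.

To see this, let $\hat q$ be the equilibrium under $x$, and write $c=c(x)>1$. Let $\hat s=3/4$ for welfare and $\hat s=1/2$ for consumption. Give each firm in $H$ the pair $(x_i,\hat s\hat q_i/c)$. Give each other firm the pair $(x_i,\hat s\hat q_i)$ with probability $1/c$, and $(0,0)$ otherwise.

This plan is admissible. By concavity of $a_i$ and $c^{-2}\le c^{-1}$, it has $R_\kappa\ge\Gamma_\kappa(\hat s)/c$, where $\Gamma_\kappa$ is evaluated at $\hat q$. Lemma 3 gives $L\ge\frac38F(x)/c$, which proves the claim. Combining the claim with Proposition 1 and (12), we get

$$\mathbb E[F(\xi)\mathbf 1_{\mathcal I^c}]\ge(1-6\varepsilon)L. \tag{13}$$

*Step 3: sampling.* For a maximization objective, let $\rho$ be the entry of Table 1. By (11), (13) and Lemma 3, the variable $F(\xi)\mathbf 1_{\mathcal I^c}$ has mean at least $(\rho-O(\varepsilon))\mathrm{OPT}$. It takes values in $[0,\mathrm{OPT}]$. Hence, with probability at least $\varepsilon$, it is at least its mean minus $\varepsilon\,\mathrm{OPT}$.

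For the price index, Proposition 1, (11) and Lemma 3 give $\mathbb EP(\xi)\le(2+6\varepsilon)\mathrm{OPT}$. Since $P\ge0$, Markov's inequality shows that a draw is feasible and satisfies $P(\xi)\le(1+3\varepsilon)\mathbb EP(\xi)$ with probability at least $\frac{3\varepsilon}{1+3\varepsilon}-\varepsilon\ge\varepsilon$.

In each case, one of the $2/\varepsilon$ draws succeeds with probability at least $1-e^{-2}>3/4$. □

By Theorem 1, no randomized polynomial-time algorithm improves these ratios by a constant unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 3. Application: continuous technology subsidies with increasing returns

We return to the subsidy technology of [16], now with any demand system that satisfies Assumption 1. Each firm sells one good at cost $\bar g_i(x_i)q_i^2/2$, where $\bar g_i(x_i)\ge0$. Its subsidy is any real number in $[0,u_i]$, and both $u_i$ and $B$ are integers.

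**Assumption 3.** Each function $f_i(x_i)=1/(\bar g_i(x_i)+M_{ii})$ is continuous, non-decreasing and convex. At rational points it has rational values, which can be computed in polynomial time.

If all entries of $M$ are equal and the intercepts have a common positive value, minimizing $P$ amounts to maximizing $\sum_if_i(x_i)$. This is the knapsack problem of [16]. For general $M$, we reduce to finite menus. Rounding all subsidies down is not safe, because $f_i$ can be very steep near $u_i$.

**Lemma 4.** *Under Assumption 3, one can construct menus $\mathcal X_i\subseteq[0,u_i]$, in time polynomial in the input size and $1/\varepsilon$, with the following property. For every feasible $x$, there is a feasible allocation $\tilde x$ from the menus such that $f_i(\tilde x_i)\ge f_i(x_i)/(1+\varepsilon)$ for all $i$.*

**Proof.** Let $N=\lceil8n\varepsilon^{-1}\max_if_i(u_i)/f_i(0)\rceil$. One of the $n+1$ intervals $(N^{-j},N^{1-j}]$, for $j=1,\dots,n+1$, contains none of the gaps $u_i-x_i$. Denote it by $(\eta,N\eta]$.

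If $u_i-x_i\le\eta$, raise $x_i$ to $u_i$. Otherwise, replace $x_i$ by $\max\{0,x_i-n\eta\}$, rounded down to a multiple of $\eta$. In the second case $u_i-x_i>N\eta$, so convexity bounds the slope of $f_i$ on $[0,x_i]$ by $f_i(u_i)/(N\eta)$. The subsidy falls by at most $2n\eta$, and hence $f_i$ falls by at most $\varepsilon f_i(0)/4$.

The increases add up to at most $n\eta<1$. If some lowered subsidy was at least $n\eta$, its decrease pays for all of them. Otherwise, every lowered subsidy becomes zero, and the new total is an integer smaller than $B+1$. In both cases the new allocation is feasible, and its entries are multiples of $N^{-n-1}$.

For each integer $l\ge0$ with $(1+\varepsilon/4)^lf_i(0)\le f_i(u_i)$, include in $\mathcal X_i$ the least non-negative multiple of $N^{-n-1}$ at which $f_i$ reaches $(1+\varepsilon/4)^lf_i(0)$. Binary search finds these points in polynomial time. Rounding the new allocation down to the menus loses at most a further factor $1+\varepsilon/4$. The lemma follows from $(1-\varepsilon/4)/(1+\varepsilon/4)\ge1/(1+\varepsilon)$. □

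**Theorem 3.** *For single-good firms with continuous subsidies, under Assumptions 1 and 3, each ratio in Table 1 is attained up to any fixed $\varepsilon$ in randomized polynomial time. Improving any of these ratios by a constant is NP-hard.*

**Proof.** Run Algorithm 1 on the menus of Lemma 4. Let $x^*$ be a continuous optimum, and let $\tilde x$ be the corresponding allocation from the menus. In the proof of Theorem 2, take the outputs and profits from the equilibrium of $x^*$, but use $\tilde x$ for the subsidies and to define $B'$ and $J$. Lemma 4 gives

$$\bar g_i(\tilde x_i)\le\bar g_i(x_i^*)+\varepsilon/f_i(x_i^*).$$

Since $\mathbb Et_i^2\le2q_i^2$, the additional loss in (11) is at most

$$\varepsilon\sum_i\frac{q_i^2}{f_i(x_i^*)}=\varepsilon(2C+D)\le2\varepsilon\,\mathrm{OPT}.$$

The inequality follows from Remark 1. Steps 2 and 3 apply as before, with a larger constant in $O(\varepsilon)$.

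For hardness, give each main firm in the proof of Theorem 1 the upper bound $u_i=1$, and each outside firm the upper bound 0. For a main firm, let $f_i=1/(\Lambda+M_{ii})$ on $[0,k/(k+1)]$, and let it then increase linearly to $f_i(1)=1/M_{ii}$. This function satisfies Assumption 3.

With budget $k$, at most $k$ main firms receive more than $k/(k+1)$, and the others are dormant. The Yes allocations are still available, and the No bounds were proved for arbitrary quadratic costs of the remaining firms. The same gaps therefore hold. □

The concave program has an interpretation in terms of the knapsack problem of [16]. Let $\bar p=\alpha-M\,\mathbb Et$ be the prices at the mean targets of an optimal plan. Linearizing the only term of $R_\kappa$ that couples the firms, and maximizing over the targets, shows that this plan also maximizes

$$\sum_i\mathbb E\,\frac{\max\{\bar p_i,0\}^2}{\bar g_i(\xi_i)+2\kappa M_{ii}}$$

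over the admissible lotteries. The planner thus still ranks subsidies by efficiency gained per unit of money. Differentiation enters through a squared price weight on each firm, and through the markup term $2\kappa M_{ii}$ in place of $M_{ii}$.

## References

[1] M. Abolhassani, M.H. Bateni, M.T. Hajiaghayi, H. Mahini, A. Sawant, Network Cournot competition, arXiv:1405.1794, 2014.

[2] S. Agrawal, Y. Ding, A. Saberi, Y. Ye, Price of correlations in stochastic optimization, Oper. Res. 60 (2012) 150–162.

[3] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy, Proof verification and the hardness of approximation problems, J. ACM 45 (1998) 501–555.

[4] K. Bimpikis, S. Ehsani, R. İlkılıç, Cournot competition in networked markets, Manage. Sci. 65 (2019) 2467–2481.

[5] A. Das, D. Kempe, Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection, in: Proceedings of ICML, 2011.

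[6] M. Fazli, A. Amanihamedani, Governance of social welfare in networked markets, arXiv:1911.09152, 2019.

[7] U. Feige, A threshold of ln n for approximating set cover, J. ACM 45 (1998) 634–652.

[8] A. Galeotti, B. Golub, S. Goyal, Targeting interventions in networks, Econometrica 88 (2020) 2445–2471.

[9] A. Galeotti, B. Golub, S. Goyal, E. Talamàs, O. Tamuz, Robust market interventions, arXiv:2411.03026, 2024.

[10] M. Grötschel, L. Lovász, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.

[11] N. Halman, D. Klabjan, C. Li, J. Orlin, D. Simchi-Levi, Fully polynomial time approximation schemes for stochastic dynamic programs, in: Proceedings of SODA, 2008, pp. 700–709.

[12] R. Johari, J.N. Tsitsiklis, Efficiency loss in Cournot games, Technical report, MIT LIDS, 2005.

[13] M.D. König, X. Liu, Y. Zenou, R&D networks: theory, empirics, and policy implications, Rev. Econ. Stat. 101 (2019) 476–491.

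[14] A. Kulik, H. Shachnai, T. Tamir, Approximations for monotone and nonmonotone submodular maximization with knapsack constraints, Math. Oper. Res. 38 (2013) 729–739.

[15] S. Lahiri, Y. Ono, Helping minor firms reduces welfare, Econ. J. 98 (1988) 1199–1202.

[16] R. Levi, G. Perakis, G. Romero, A continuous knapsack problem with separable convex utilities: approximation algorithms and applications, Oper. Res. Lett. 42 (2014) 367–373.

[17] K. Makarychev, M. Sviridenko, Solving optimization problems with diseconomies of scale via decoupling, J. ACM 65 (2018).

[18] D. Monderer, L.S. Shapley, Potential games, Games Econom. Behav. 14 (1996) 124–143.

[19] D. Paccagnan, M. Gairing, In congestion games, taxes achieve optimal approximation, Oper. Res. 72 (2024).

[20] G. Park, Policy targeting with market equilibrium, arXiv:2609.18600, 2026.

[21] B. Pellegrino, Product differentiation and oligopoly: a network approach, Amer. Econ. Rev. 115 (2025).

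[22] M. Pilanci, M.J. Wainwright, L. El Ghaoui, Sparse learning via Boolean relaxations, Math. Program. 151 (2015) 63–87.

[23] G. Pisier, Remarques sur un résultat non publié de B. Maurey, Séminaire d'Analyse Fonctionnelle, École Polytechnique, 1980–1981.

[24] R. Raz, A parallel repetition theorem, SIAM J. Comput. 27 (1998) 763–803.

[25] N. Singh, X. Vives, Price and quantity competition in a differentiated duopoly, RAND J. Econ. 15 (1984) 546–554.

[26] W. Xie, X. Deng, Scalable algorithms for the sparse ridge regression, SIAM J. Optim. 30 (2020) 3359–3386.
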